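# Conditionally Tight Bounds on SAT Calls for Computing Arguments in Schaefer's Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

In logic-based argumentation, a claim is backed by a support, that is, a minimal consistent subset of a knowledge-base that entails it. Mahmood, Meier, and Schmidt (AAAI 2021) studied the parameterized complexity of deciding whether a support exists, and asked for a classification of the problem of computing one. We give such a classification for all Boolean constraint languages. The parameter is the number $k$ of formulas in the knowledge-base, and the cost is the number of SAT calls, as a function of $k$, made by a fixed-parameter algorithm. All lower bounds assume $\mathbf{coNP}\not\subseteq\mathbf{NP}/\mathrm{poly}$, and randomized algorithms must succeed with probability $4/5$.

Schaefer languages need no calls. For the other 0-valid or 1-valid languages, one call decides existence, but computing a support takes exactly $k$ calls. Neither randomness nor a solver that returns models saves a single call. With both together, however, the optimum drops to $\log_2k+\log_2\log_2k\pm O(1)$. All remaining languages need exactly $k+1$ calls if models are returned, and between $2k-O(1)$ and $2k$ calls if they are not, with or without randomness.

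## 1 Introduction

Argumentation draws conclusions from information that may be contradictory. In its logic-based form [5], one is given a set of formulas $\Delta$ (the *knowledge-base*) and a formula $\alpha$ (the *claim*). A *support* is a consistent set $\Phi\subseteq\Delta$ that entails $\alpha$ and has no proper subset that does so. The problem ARG of deciding whether a support exists is $\mathbf{\Sigma_2^P}$-complete [19]. A reasoner that wants to put an argument forward has to do more, namely produce the support. We call this function problem F-ARG.

**Example 1.** Let $r$ mean "it rains" and $w$ mean "the road is wet". Take $\Delta=\{r,\ r\to w,\ w\}$ and $\alpha=w$. Every subset of $\Delta$ is consistent. Hence one SAT call, on $\bigwedge\Delta\wedge\neg\alpha$, shows that a support exists. The answer "unsatisfiable" names neither of the two supports $\{r,\ r\to w\}$ and $\{w\}$.

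Creignou, Egly, and Schmidt [8] classified ARG in Schaefer's framework [21], where formulas are conjunctions of constraints from a fixed language $\Gamma$. Mahmood, Meier, and Schmidt [18] added parameters, among them the size of the knowledge-base. They noted that for languages that are $\varepsilon$-valid (0-valid or 1-valid), computing a support may be harder than deciding its existence. They left the classification of the function version open.

We determine how much harder it is for the parameter $k=|\Delta|$. Trying all subsets is a fixed-parameter algorithm with $O(2^k)$ SAT calls, and we ask how few calls suffice. The answer depends on whether the algorithm may toss coins. It also depends on whether the solver only says yes or no (a *decision oracle*) or returns a model as well (a *witness oracle*). Table 1 gives the results. Logarithms are to base 2.

| $\Gamma$ | decision oracle, deterministic or randomized | witness oracle, deterministic | witness oracle, randomized |
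|---|---|---|---|
| Schaefer | $0$ | $0$ | $0$ |
| not Schaefer, $\varepsilon$-valid | $k$ | $k$ | $\log k+\log\log k\pm O(1)$ |
| not Schaefer, not $\varepsilon$-valid | between $2k-O(1)$ and $2k$ | $k+1$ | $k+1$ |

**Table 1.** Optimal number of calls for fixed-parameter algorithms for F-ARG$(\Gamma)$. The lower bounds assume $\mathbf{coNP}\not\subseteq\mathbf{NP}/\mathrm{poly}$. Randomized algorithms succeed with probability at least $4/5$.

The assumption holds unless the polynomial hierarchy collapses [24]. Some assumption of this kind is necessary: if $\mathbf{NP}=\mathbf{coNP}$, then one witness call certifies the status of all subsets of $\Delta$.

#### Contributions

1. We prove the classification in Table 1. The lower bounds hold for one fixed claim with at most two variables, so adding the size of the claim to the parameter does not help.
2. For $\varepsilon$-valid non-Schaefer languages, we show under the above assumption that a polynomial-time search with $k$ yes/no calls is optimal among deterministic algorithms. This remains true if they get fixed-parameter time, arbitrary queries, and models. In contrast, we give a randomized fixed-parameter algorithm with exponentially fewer witness calls that never returns a wrong answer. The same bounds hold for finding a minimal unsatisfiable subset of $k$ groups of clauses.
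3. We derive all lower bounds from one transfer lemma (Lemma 8). It turns them into combinatorial statements about the subset lattice, and it applies to randomized algorithms for problems with many correct outputs.

#### Related Work

The classifications in [8, 18] concern decision problems. The closest work on search is that of Chen and Toda [7] on selecting maximal solutions, and that of Janota and Marques-Silva [15] on minimal sets for monotone predicates. The latter improves the upper bounds on SAT calls when there are only constantly many minimal sets. Witness oracles come from Buss, Krajíček, and Takeuti [6]. De Haan and Szeider [12] study fixed-parameter algorithms with few SAT calls, and point out that the kind of oracle matters for function problems. Endriss, de Haan, and Szeider [10] prove lower bounds on calls for a parameterized decision problem.

Several ideas below are borrowed. We use the census technique [13] and the counting of mind changes [4]. Deducing a collapse from saved queries or rounds goes back to Kadin [16] and to Krajíček, Pudlák, and Takeuti [17], and Rohatgi [20] treats randomized reductions. Our use of the minimax theorem follows [14, 9]. The randomized algorithm combines a weighting of sets with Stockmeyer's search over sampling rates [22] and with isolation in the spirit of Valiant and Vazirani [23].

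Two entries of Table 1 are close to known results and are included for completeness. The bound $k$ for decision oracles is a variant of results of Amir, Beigel, and Gasarch [1]. The bound $k+1$ is what arguments about the Boolean hierarchy [4, 16, 20] lead one to expect.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. A *down-set* is a family of subsets of $[k]$ that is closed under taking subsets. We write $\mathbb 1[\cdot]$ for the indicator of a statement.

#### Parameterized Complexity

An *fpt-algorithm* runs in time $f(k)\cdot n^{O(1)}$ on inputs of length $n$, for a computable $f$. A *call* submits an arbitrary propositional formula to an oracle. A *decision oracle* says whether the formula is satisfiable. A *witness oracle* also returns a model if there is one. This model is chosen by an adversary who knows the input and the calls made so far.

A deterministic algorithm must be correct against every adversary. A randomized algorithm must be correct with probability at least $4/5$, on every input and against every adversary. Calls are counted in the worst case.

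By the Cook–Levin theorem, one call decides any statement whose certificates can be checked in fpt-time, and a witness oracle returns such a certificate. Consider statements of this kind indexed by $v\in\{0,\dots,2^r-1\}$ that are true exactly for $v\le v^*$, where $v^*\geq0$. *Binary search* finds $v^*$ with $r$ calls. If $v^*>0$, then the call for $v^*$ is among them.

#### Logic-based Argumentation

Let $\Delta=\{\delta_1,\dots,\delta_k\}$. For $S\subseteq[k]$, put $\Delta_S=\{\delta_i\mid i\in S\}$. We identify $S$ with $\Delta_S$. A *countermodel* for $S$ is a model of $\Delta_S\cup\{\neg\alpha\}$. The problem F-ARG asks, given $(\Delta,\alpha)$, for a support, or for the answer $\bot$ if there is none.

**Definition 2.** The *profile* of $(\Delta,\alpha)$ is the pair $(D,C)$ with
$$D=\{S\mid\Delta_S\not\models\alpha\},\qquad C=\{S\mid\Delta_S\text{ is consistent}\}.$$
We write $(D,C)\le(D',C')$ if $D\subseteq D'$ and $C\subseteq C'$.

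Both families are down-sets, and $D\subseteq C$. The supports are exactly the minimal members of $C\setminus D$. So the profile determines which outputs are correct.

Our parameter counts formulas, each of which may be arbitrarily long. In [18, Lemma 8], this number is treated as interchangeable with the encoding length of $\Delta$. We do not make this identification, as the number of formulas does not bound their length. In particular, the $\mathbf{para\text-coNP}$ bound of [18] for languages that are not $\varepsilon$-valid does not apply to our parameter.

### 2.1 Schaefer's Framework

As in [8], a *constraint language* (CL) $\Gamma$ is a finite set of Boolean relations, none of them empty or full. A *$\Gamma$-formula* is a conjunction of constraints $R(x_1,\dots,x_m)$ with $R\in\Gamma$. The language is

- *Schaefer* if all its relations are Horn, all are dual-Horn, all are bijunctive, or all are affine;
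- *0-valid* (*1-valid*) if every relation contains the all-zero (all-one) tuple, and *$\varepsilon$-valid* if it is 0-valid or 1-valid;
- *complementive* if every relation is closed under flipping all coordinates.

In F-ARG$(\Gamma)$, the claim and all members of $\Delta$ are $\Gamma$-formulas. One can check constraint by constraint whether $\alpha$ is a tautology, in which case $\emptyset$ is the support. From now on we therefore assume $\emptyset\in D$.

If $\Gamma$ is $\varepsilon$-valid, then $C=2^{[k]}$, and we denote the profile just by $D$. A pair $(D,C)$ of down-sets is *admissible* if $\emptyset\in D\subseteq C$ and, for $\varepsilon$-valid $\Gamma$, also $C=2^{[k]}$. The greatest admissible pair is $\top=(2^{[k]},2^{[k]})$.

**Proposition 3** ([21]). *If $\Gamma$ is Schaefer, then satisfiability of $\Gamma$-formulas with the constants $0$ and $1$ is in $\mathbf P$. Otherwise, every Boolean relation is definable by an existentially quantified $\Gamma$-formula with constants.*

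### 2.2 Implementing Profiles

**Lemma 4.** *Let $\Gamma$ be a CL that is not Schaefer. There is a $\Gamma$-formula $\alpha_\Gamma$ with at most two variables, not a tautology, such that the following holds for each fixed $k$. From propositional formulas $(\varphi_S,\psi_S)_{\emptyset\ne S\subseteq[k]}$, one can compute in polynomial time a set $\Delta$ of $k$ $\Gamma$-formulas such that, for all nonempty $T\subseteq[k]$:*

1. *$\Delta_T\not\models\alpha_\Gamma$ iff $\varphi_S$ is satisfiable for some $S\supseteq T$.*
2. *If $\Gamma$ is not $\varepsilon$-valid, then $\Delta_T$ is consistent iff $\varphi_S$ or $\psi_S$ is satisfiable for some $S\supseteq T$.*

*Proof.* Let $t,f,x,y_1,\dots,y_k$ be fresh variables. Choose $\beta$ and $\alpha_\Gamma$ from the following table. By [8, Lemmas 4.6 and 4.7] and duality, each entry is equivalent to a $\Gamma$-formula without additional variables.

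| $\Gamma$ | $\beta$ | $\alpha_\Gamma$ |
|---|---|---|
| 1-valid, not 0-valid | $t$ | $f$ |
| 0-valid, not 1-valid | $\neg f$ | $\neg t$ |
| 0- and 1-valid, not complementive | empty conjunction | $t\to f$ |
| 0- and 1-valid, complementive | empty conjunction | $t=f$ |
| not $\varepsilon$-valid, not complementive | $t\wedge\neg f$ | $x\wedge\neg f$ |
| not $\varepsilon$-valid, complementive | $t\ne f$ | $x\ne f$ |

Let $\theta_S=\varphi_S$ in the first four cases, and $\theta_S=\varphi_S\vee(\psi_S\wedge x)$ in the last two. Put
$$\chi=\bigvee_{S\neq\emptyset}\Big(\theta_S\wedge\bigwedge_{i\notin S}\neg y_i\Big),\qquad \chi_T=\chi\wedge\bigwedge_{i\in T}y_i .$$
Then $\chi_T$ is satisfiable iff some $\theta_S$ with $S\supseteq T$ is. The same holds after fixing $x=0$.

Encode $\chi\wedge y_i$ gate by gate with Proposition 3, using auxiliary variables private to $i$. Drop the quantifiers, replace the constants $1,0$ by $t,f$, and conjoin $\beta$. Call the result $\delta_i$. For $(t,f)=(1,0)$, the models of $\Delta_T$ project exactly onto the models of $\chi_T$.

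In the first four cases, $\beta\wedge\neg\alpha_\Gamma$ is equivalent to $t\wedge\neg f$, or to $t\ne f$ if $\Gamma$ is complementive. In the last two cases, the same is true of $\beta$ alone. For complementive $\Gamma$, flipping all variables preserves the truth value of every $\Gamma$-formula. So we may assume $(t,f)=(1,0)$ in every countermodel and, in the last two cases, in every model.

Hence, in the first four cases, $T$ has a countermodel iff $\chi_T$ is satisfiable. In the last two, $\Delta_T$ is consistent iff $\chi_T$ is satisfiable, and $T$ has a countermodel iff $\chi_T\wedge\neg x$ is satisfiable. ∎

### 2.3 A Transfer Lemma

A prover can demonstrate that a formula is satisfiable but, under our assumption, not in general that it is unsatisfiable. We show that, on suitable instances, a prover therefore does no worse on average when the profile grows.

**Definition 5.** A *referee* is a probabilistic polynomial-time machine with private coins. It exchanges a constant number of messages with a prover and then pays an integer between $0$ and a constant $H$. A *score* is a function that maps each input to the largest expected payment that a prover can obtain from a fixed referee.

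**Proposition 6** ([11, 2]). *For every score $h$ and all constants $a>b$, there are nondeterministic circuits of polynomial size that accept all inputs with $h\ge a$ and reject all inputs with $h\le b$.*

Indeed, take $H$ to be a power of two and accept with probability equal to the payment divided by $H$. This is a constant-round interactive proof with a constant gap. By [11, 2], the promise problem lies in $\mathbf{AM}$, and hence in $\mathbf{NP}/\mathrm{poly}$.

**Definition 7.** A *mean* on a set $X$ is a linear functional $E$ on the bounded functions $g\colon X\to\mathbb R$ such that $\inf g\le E[g]\le\sup g$.

**Lemma 8.** *Assume $\mathbf{coNP}\not\subseteq\mathbf{NP}/\mathrm{poly}$. Fix a CL $\Gamma$ that is not Schaefer, a number $k\geq1$, and a finite set $\mathcal H$ of scores. Then each admissible pair $P$ has a mean $E_P$ on the instances $(\Delta,\alpha_\Gamma)$ with $k$ formulas and profile $P$, such that*
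$$E_P[h]\le E_{P'}[h]\qquad\text{for all }P\le P'\text{ and all }h\in\mathcal H .$$

*Proof.* Let the integer $H$ bound all payments, and fix an integer $r\ge1$. We read every binary string as a propositional formula. Through Lemma 4, each $h\in\mathcal H$ becomes a score on tuples $(\varphi_S,\psi_S)_S$.

For $1\le j\le Hr$, Proposition 6 gives circuits $N_{h,j}$ that accept if $h\ge j/r$ and reject if $h\le(j-1)/r$. Thus
$$\Big|\,h-\frac1r\sum_{j=1}^{Hr}N_{h,j}\Big|\le\frac1r. \tag{1}$$
Let the polynomial $p(n)$ bound the size of all these circuits on tuples of formulas of length $n$.

**Claim 9.** *There are a length $n$, a distribution $\mu_0$ on unsatisfiable formulas of length $n$, and a distribution $\mu_1$ on satisfiable formulas of length $n$, such that every nondeterministic circuit $N$ of size at most $p(n)$ satisfies*
$$\Pr_{\mu_0}[N\text{ accepts}]\le\Pr_{\mu_1}[N\text{ accepts}]+1/r .$$

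*Proof of Claim 9.* Suppose not, and fix a length $n$ at which both kinds of formulas exist. One player picks an unsatisfiable $u$ and a satisfiable $s$. The other player picks $N$ and gains $N(u)-N(s)$.

By the minimax theorem, some distribution on circuits gains at least $1/r$ against every pair. So there is a number $a$ such that a random circuit accepts each satisfiable formula with probability at most $a$, and each unsatisfiable one with probability at least $a+1/r$.

By Hoeffding's inequality and a union bound, some sample of $O(r^2n)$ circuits approximates all $2^n$ acceptance probabilities within $1/(3r)$. A formula is then unsatisfiable iff more than a fraction $a+1/(2r)$ of the sampled circuits accept it. This can be verified nondeterministically. Hence $\mathbf{coNP}\subseteq\mathbf{NP}/\mathrm{poly}$, a contradiction. ◁

For $P=(D,C)$, draw all formulas independently as follows. Draw $\varphi_S$ from $\mu_1$ if $S\in D$, and draw $\psi_S$ from $\mu_1$ if $S\in C$. Draw all other formulas from $\mu_0$. By Lemma 4, the resulting instance has profile $P$. Let $E^r_P$ denote the expectation over these instances.

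To pass from $P$ to $P'\ge P$, we switch fewer than $2^{k+1}$ coordinates from $\mu_0$ to $\mu_1$, one at a time. Fix the other coordinates and apply Claim 9. This shows that one switch lowers the acceptance probability of $N_{h,j}$ by at most $1/r$. With (1), we get
$$E^r_P[h]\le E^r_{P'}[h]+(2+2^{k+1}H)/r .$$
Finally, let $E_P[g]$ be the limit of $E^r_P[g]$ for $r\to\infty$ along a fixed free ultrafilter. ∎

Each application uses only finitely many functions $g$, so a convergent subsequence would serve as well as the ultrafilter.

## 3 Oracle: Answers with Models

We say that F-ARG$(\Gamma)$ *needs* $q(k)$ calls if, for each fixed $k\ge1$, no polynomial-time algorithm with fewer calls solves all instances with $k$ formulas and claim $\alpha_\Gamma$. This also rules out fpt-algorithms with fewer calls. Bounds with an $O(1)$ term are meant for all sufficiently large $k$.

**Theorem 10.** *Assume $\mathbf{coNP}\not\subseteq\mathbf{NP}/\mathrm{poly}$, and let $\Gamma$ be a CL. The optimal number of witness calls of an fpt-algorithm for F-ARG$(\Gamma)$ is*

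1. *$0$, if $\Gamma$ is Schaefer;*
2. *$k$ for deterministic algorithms, if $\Gamma$ is $\varepsilon$-valid and not Schaefer;*
3. *$\log k+\log\log k\pm O(1)$ for randomized algorithms, if $\Gamma$ is $\varepsilon$-valid and not Schaefer;*
4. *$k+1$ for both kinds of algorithms, if $\Gamma$ is neither $\varepsilon$-valid nor Schaefer.*

*The upper bounds are unconditional.*

*Proof.* (1.) Test all subsets. Consistency is in $\mathbf P$ by Proposition 3. So is entailment, since we can try each falsifying assignment of each constraint of $\alpha$. (2.) follows from Lemmas 11 and 14, (3.) from Lemmas 12 and 16, and (4.) from Lemma 17. ∎

We begin with the two algorithms for $\varepsilon$-valid languages. The first is the usual deletion algorithm, arranged so that the test $\Delta\models\alpha$ costs no extra call.

**Lemma 11.** *If $\Gamma$ is $\varepsilon$-valid, then F-ARG$(\Gamma)$ is solvable in deterministic polynomial time with $k$ decision calls.*

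*Proof.* Read the subsets of $[k]$ as binary numbers. Find by binary search the largest $v$ such that $0,\dots,v$ all lie in $D$. If $v=2^k-1$, return $\bot$. Otherwise return the set $v+1$. It lies outside $D$, and its proper subsets are smaller numbers, so it is a support.

Every number below $v$ is a subset of a number obtained from $v$ by clearing one 1-bit and setting all lower bits. These at most $k$ numbers are themselves below $v$. So $k+1$ countermodels certify the statement for $v$, and the calls have polynomial size. ∎

**Lemma 12.** *If $\Gamma$ is $\varepsilon$-valid, then F-ARG$(\Gamma)$ has a randomized algorithm with running time $2^{O(k)}n^{O(1)}$ and $\log k+\log\log k+O(1)$ witness calls. It reports failure with probability less than $1/10$ and is correct otherwise.*

*Proof.* The first call tests whether $\Delta\models\alpha$. If not, return $\bot$. Otherwise the family $U=2^{[k]}\setminus D$ contains $[k]$ but not $\emptyset$, and we need a minimal member of $U$.

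Let $\ell=\lceil\log k\rceil+6$ and $\lambda=2^{-\ell}$, so that $k\lambda\le1/64$. A *sample of scale $i$* contains each nonempty $S\subseteq[k]$ independently with probability $\min\{1,2^i\lambda^{|S|}\}$. For $i=0,\dots,\ell k-1$, in this order, draw 256 independent samples of scale $i$. Call them $R_1,\dots,R_L$, where $L=256\ell k$.

Find by binary search the largest $j\le L$ with $R_1\cup\dots\cup R_j\subseteq D$. If $j=L$, report failure. Otherwise make one last call, which asks for

- a set $S\in R_{j+1}$,
- countermodels for all other members of $R_{j+1}$, and
- countermodels for all sets $S\setminus\{e\}$ with $e\in S$.

If these exist, return $S$. If not, report failure. Since $R_{j+1}$ meets $U$, a returned set lies in $U$ and is minimal. The number of calls is at most $\lceil\log(L+1)\rceil+2=\log k+\log\log k+O(1)$.

Call a sample *good* if it contains exactly one member of $U$ and this member is minimal in $U$. The algorithm succeeds if the first sample that meets $U$ is good. Put $Z=\sum_{S\in U}\lambda^{|S|}$. Then
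$$2^{-\ell k}\le Z\le(1+\lambda)^k-1<1/32 .$$
So some scale $i^*\in\{0,\dots,\ell k-1\}$ satisfies $1/64<2^{i^*}Z\le1/32$. Each non-minimal member of $U$ arises by adding one element to another member. Hence the non-minimal members contribute at most $k\lambda Z\le Z/64$ to $Z$.

Consider a sample of scale $i\le i^*$, and let $z=2^iZ\le1/32$. It meets $U$ with probability at most $z$. It is good with probability at least $\frac{63}{64}z(1-z)$. Given that it meets $U$, it is therefore good with probability at least $\frac{63}{64}\cdot\frac{31}{32}$.

All samples of scale $i^*$ miss $U$ with probability at most $e^{-256/64}$. As the samples are independent, the algorithm succeeds with probability at least $(1-e^{-4})\cdot\frac{63}{64}\cdot\frac{31}{32}>0.9$. ∎

For the lower bounds, fix $k$ and a polynomial-time algorithm with $q$ calls. By adding a clock and dummy calls, we may assume that it halts in polynomial time after exactly $q$ calls, even on false answers. We may also assume that its output lies in $\mathcal O=2^{[k]}\cup\{\bot,\text{failure}\}$.

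The *pattern* of a run is the number in $\{0,\dots,2^q-1\}$ whose binary digits are the answers. The first answer is the most significant digit, and $1$ means "satisfiable".

For $\mathcal A\subseteq\mathcal O$, consider the following referee. It runs the algorithm and lets the prover answer the calls. Any reply that is not a model counts as "unsatisfiable". It pays the pattern, plus one if the output lies in $\mathcal A$. Let $h_{\mathcal A}$ be the resulting score. A prover is *truthful* if it returns a model whenever one exists.

**Lemma 13.** *On every instance, $h_{\mathcal A}$ is attained by a truthful prover.*

*Proof.* Follow an optimal prover up to its first false answer, and answer truthfully from that call on. For each choice of coins, either the run is unchanged or its pattern grows by at least one. In both cases, the payment does not decrease. ∎

For each instance $I$, fix a truthful prover $\sigma_I$ that attains $h_\emptyset(I)$.

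A chain of profiles fixed in advance cannot force many changes of the output when $\Gamma$ is $\varepsilon$-valid. Going backwards along the chain, one can keep shrinking a single support, so $k+1$ outputs serve the whole chain. The next proof builds the chain in response to the algorithm.

**Lemma 14.** *Assume $\mathbf{coNP}\not\subseteq\mathbf{NP}/\mathrm{poly}$. If $\Gamma$ is $\varepsilon$-valid and not Schaefer, then deterministic algorithms need $k$ witness calls.*

*Proof.* As the algorithm is deterministic, the functions $\mathbb 1[h_{\mathcal A}\ge v]$ with $\mathcal A\subseteq\mathcal O$ and $v\in\{0,\dots,2^q\}$ are scores. Apply Lemma 8 to them. We show by induction on $v\le2^k-1$ that some down-set $D$ of size $v+1$ satisfies
$$E_D\big[\mathbb 1[h_\emptyset\ge v]\big]>0 .$$
For $v=0$, take $D=\{\emptyset\}$.

Let $D$ be given for some $v<2^k-1$. On each instance $I$ with profile $D$, the output against $\sigma_I$ is a minimal set outside $D$. By linearity, there is such a set $S$ for which the event "$h_\emptyset(I)\ge v$ and the output against $\sigma_I$ is $S$" has positive mean. On this event, $h_{\{S\}}\ge v+1$.

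The family $D'=D\cup\{S\}$ is a down-set, and Lemma 8 gives $E_{D'}\big[\mathbb 1[h_{\{S\}}\ge v+1]\big]>0$. On instances with profile $D'$, the output $S$ is wrong and never occurs with a truthful prover. By Lemma 13, $h_{\{S\}}=h_\emptyset$ on these instances. This completes the induction.

Thus some run has pattern at least $2^k-1$, and so $q\ge k$. ∎

For randomized algorithms we use an averaged form of this step.

**Lemma 15.** *Assume $\mathbf{coNP}\not\subseteq\mathbf{NP}/\mathrm{poly}$, and let $\Gamma$ not be Schaefer. Suppose that, for a fixed $k$, there is a randomized polynomial-time algorithm with $q$ witness calls. Then each admissible $P$ has a number $V(P)\in[0,2^q-1]$ and a probability distribution $\pi_P$ on $\mathcal O$ with the following properties.*

1. *The outputs that are correct for $P$ have probability at least $4/5$ under $\pi_P$.*
2. *If $P\le P'$, and $\mathcal A$ is the set of outputs that are wrong for $P'$, then*
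$$V(P')-V(P)\ge\max\{0,\ \pi_P(\mathcal A)-1/5\}.$$

*Proof.* Apply Lemma 8 to all scores $h_{\mathcal A}$. Let $\pi_I$ be the output distribution on the instance $I$ against $\sigma_I$. Put $V(P)=E_P[h_\emptyset]$ and $\pi_P(o)=E_P[\pi_I(o)]$. Then (1.) holds, and $V$ is monotone.

The prover $\sigma_I$ shows that $h_{\mathcal A}(I)\ge h_\emptyset(I)+\pi_I(\mathcal A)$ for every $I$. If $I$ has profile $P'$, then Lemma 13 and the error bound give $h_{\mathcal A}(I)\le h_\emptyset(I)+1/5$. Therefore
$$V(P)+\pi_P(\mathcal A)\le E_P[h_{\mathcal A}]\le E_{P'}[h_{\mathcal A}]\le V(P')+1/5 .\qquad∎$$

**Lemma 16.** *Assume $\mathbf{coNP}\not\subseteq\mathbf{NP}/\mathrm{poly}$. If $\Gamma$ is $\varepsilon$-valid and not Schaefer, then randomized algorithms need $\log k+\log\log k-7$ witness calls for $k\ge48$.*

*Proof.* Take $V$ and $\pi$ from Lemma 15. Let $k/2\le s\le k-3$. For a family $A$ of $s$-element subsets of $[k]$, define the down-set
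$$D(s,A)=\{T\mid |T|<s+3\text{ and }T\text{ contains no member of }A\}.$$
Call $A$ *covering* if every $(s+3)$-element set contains a member of $A$. In that case, the supports for $D(s,A)$ are exactly the members of $A$.

Let $A_0$ consist of all $s$-element sets. Obtain $A_{i+1}$ from $A_i$ by keeping each member independently with probability $1/2$. Put $D_i=D(s,A_i)$. Then
$$\{T\mid|T|<s\}=D_0\subseteq D_1\subseteq\dots\subseteq\{T\mid|T|<s+3\}.$$
For $0\le i\le\log k$, the probability that $A_i$ is not covering is at most
$$2^k(1-1/k)^{\binom{s+3}{3}}\le2^ke^{-k^2/48}\le1/4 .$$

Condition on a covering $A_i$. Then $\pi_{D_i}(A_i)\ge4/5$, and each member of $A_i$ becomes wrong for $D_{i+1}$ with probability $1/2$. By Lemma 15, the unconditional expectation of $V(D_{i+1})-V(D_i)$ is therefore at least
$$\frac34\cdot\frac45\cdot\frac12-\frac15=\frac1{10}.$$
Sum over $i$ and use the monotonicity of $V$. It follows that $V$ grows by at least $(\log k)/10$ between $\{T\mid|T|<s\}$ and $\{T\mid|T|<s+3\}$.

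Now add these bounds for $s=\lceil k/2\rceil+3j$ with $0\le j<\lfloor k/6\rfloor$. We obtain $2^q\ge\lfloor k/6\rfloor(\log k)/10\ge(k\log k)/70$. ∎

**Lemma 17.** *For every CL $\Gamma$, a deterministic fpt-algorithm solves F-ARG$(\Gamma)$ with $k+1$ witness calls. If $\mathbf{coNP}\not\subseteq\mathbf{NP}/\mathrm{poly}$ and $\Gamma$ is neither $\varepsilon$-valid nor Schaefer, then randomized algorithms need $k+1$ witness calls.*

*Proof.* The number $c=(|D|-1)+(|C|-1)$ is less than $2^{k+1}$. The statement $c\ge v$ is certified by countermodels for some nonempty sets and models for some nonempty sets, $v$ in total. Binary search finds $c$ with $k+1$ calls. If $c=0$, then $D=C=\{\emptyset\}$. Otherwise, the certificate returned for $v=c$ lists the whole profile.

For the lower bound, list the nonempty sets as $S_1,\dots,S_N$ by nondecreasing size, where $N=2^k-1$. Let $D_j=\{\emptyset,S_1,\dots,S_j\}$, and consider the chain
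$$(D_0,D_0)\le(D_0,D_1)\le(D_1,D_1)\le\dots\le(D_N,D_N).$$
The unique correct outputs along it are $\bot,S_1,\bot,S_2,\dots,\bot$. By Lemma 15, each of the $2N$ steps raises $V$ by at least $3/5$. Hence $2^q-1\ge6N/5>2^k-1$, and $q\ge k+1$. ∎

## 4 Oracle: Yes/No Answers

Without models, the algorithm must also learn the name of the support from the pattern.

**Theorem 18.** *Assume $\mathbf{coNP}\not\subseteq\mathbf{NP}/\mathrm{poly}$, and let $\Gamma$ be a CL. For deterministic and for randomized fpt-algorithms, the optimal number of decision calls for F-ARG$(\Gamma)$ is*

1. *$0$, if $\Gamma$ is Schaefer;*
2. *$k$, if $\Gamma$ is $\varepsilon$-valid and not Schaefer;*
3. *between $2k-O(1)$ and $2k$, if $\Gamma$ is neither $\varepsilon$-valid nor Schaefer.*

*The upper bounds are unconditional.*

*Proof.* (1.) is as in Theorem 10. (2.) follows from Lemmas 11 and 20. The lower bound in (3.) is Lemma 22.

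For the upper bound in (3.), find $d=|D|-1$ with $k$ calls. From then on, countermodels for $d$ distinct nonempty sets determine $D$ exactly. Read sets as binary numbers. The statement "some set $S\le v$ lies in $C\setminus D$" now has a certificate, namely these countermodels and a model of $\Delta_S$.

The least member of $C\setminus D$ is one of the $2^k-1$ nonempty sets, or it does not exist. Another $k$ calls distinguish these $2^k$ cases. If the least member exists, it is a support. ∎

Fix $k$ and a randomized polynomial-time algorithm with $q$ decision calls, normalized as in Section 3. For an instance $I$ and coins $\omega$, let $o(v)$ be the output when the answers follow the pattern $v$. The *output list* $o(0),\dots,o(2^q-1)$ is computable from $(I,\omega)$ in polynomial time, since $q$ is constant. Let $v^*$ be the pattern of the true answers.

**Lemma 19.** *Let $g(I,\omega,v)$ be a polynomial-time function with values in a fixed finite set of nonnegative integers. If $g$ is nondecreasing in $v$, then $\bar g(I)=\mathbb E_\omega\, g(I,\omega,v^*)$ is a score.*

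*Proof.* The referee runs the algorithm and demands a model for each answer "satisfiable". It pays $g(I,\omega,v)$ for the resulting pattern $v$. Every prover produces some $v\le v^*$, and a truthful prover produces $v^*$. ∎

**Lemma 20.** *Assume $\mathbf{coNP}\not\subseteq\mathbf{NP}/\mathrm{poly}$. If $\Gamma$ is $\varepsilon$-valid and not Schaefer, then randomized algorithms need $k$ decision calls.*

*Proof.* For $a\in\mathcal O$, let $g_a$ indicate that $a$ occurs in the output list. Apply Lemma 8 to the scores $\bar g_a$.

A nonempty set $S$ is the only correct output for the profile $\{T\mid S\not\subseteq T\}$, and $\bot$ is the only correct output for $\top$. Each of these $2^k$ outputs $a$ thus satisfies $E_P[\bar g_a]\ge4/5$ for some $P$, and hence $E_\top[\bar g_a]\ge4/5$. As $\sum_a\bar g_a\le2^q$, we get $2^q\ge\frac45\cdot2^k$, and so $q\ge k$. ∎

For the last bound, we traverse the subset lattice in the order given by random weights. For $w\in[1,2]^k$, let $w(S)=\sum_{i\in S}w_i$. The *levels* of $w$ are the families
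$$L_j=\{S\mid j\le w(S)<j+1\},\qquad j=0,1,2,\dots$$
Every proper subset of a set lies in a lower level. For a family $B\subseteq2^{[k]}$, put $c_w(B)=\max_j|B\cap L_j|$.

We use the following theorem of Ball [3]: a central section of a unit cube by a subspace of codimension $m$ has volume at most $2^{m/2}$. By the Brunn–Minkowski inequality, parallel sections are no larger. So the orthogonal projection of a uniform $w\in[1,2]^k$ onto an $m$-dimensional subspace has density at most $2^{m/2}$.

**Lemma 21.** *Let $k$ be sufficiently large, let $M=\lceil2^k/(20\sqrt k)\rceil$, and let $w$ be uniform in $[1,2]^k$. Every family $B$ with $|B|\le M$ satisfies $\mathbb E_w\,c_w(B)\le13M/\sqrt k$.*

*Proof.* Let $m=\lceil\log k\rceil$. Represent a set by its characteristic vector minus $(\frac12,\dots,\frac12)$. These vectors have squared length $k/4$.

Fix a linear subspace of dimension at most $m$, with an orthonormal basis. A set at distance less than $\sqrt{k/8}$ from the subspace has squared inner product greater than $k/(8m)$ with some basis vector. By Hoeffding's inequality, the number of such sets is at most
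$$b=2^k\cdot2m\,e^{-k/(4m)} .$$
For large $k$, we have $b\le M/\sqrt k$.

Call a tuple $(u_0,\dots,u_m)$ of members of $B$ *spread* if each $u_i$ with $i\ge1$ has distance at least $\sqrt{k/8}$ from the span of $u_0,\dots,u_{i-1}$. A level with $c\ge b$ members of $B$ contains at least $(c-b)^{m+1}$ spread tuples.

Fix a spread tuple and put $d_i=u_i-u_0$. Each $d_i$ has distance at least $\sqrt{k/8}$ from the span of $d_1,\dots,d_{i-1}$. So $d_1,\dots,d_m$ span a parallelepiped of volume at least $(k/8)^{m/2}$. Inside their span, the region
$$\{y\mid|\langle y,d_i\rangle|\le1\text{ for all }i\}$$
therefore has volume at most $2^m(k/8)^{-m/2}$. If the tuple lies in one level, then $w$ projects into this region. By Ball's theorem, this has probability at most $2^{m/2}\cdot2^m(k/8)^{-m/2}=(8/\sqrt k)^m$.

Counting the spread tuples that lie in one level gives
$$\mathbb E_w\max\{0,c_w(B)-b\}^{m+1}\le M^{m+1}(8/\sqrt k)^m .$$
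By Jensen's inequality and $(\sqrt k)^{1/(m+1)}\le\sqrt2$, we conclude that $\mathbb E_w\,c_w(B)\le b+8\sqrt2\,M/\sqrt k\le13M/\sqrt k$. ∎

**Lemma 22.** *Assume $\mathbf{coNP}\not\subseteq\mathbf{NP}/\mathrm{poly}$. If $\Gamma$ is neither $\varepsilon$-valid nor Schaefer, then randomized algorithms need $2k-O(1)$ decision calls.*

*Proof.* Let $k$ be large, and let $M$ be as in Lemma 21. Given $w$, call an interval of positions of the output list *rich* if it contains $M$ distinct sets from one level of $w$. Let $\rho_w(v)$ be the largest number of disjoint rich intervals inside $[0,v)$, and put $\rho_w(\infty)=\infty$. Let $\mathrm{next}_S(v)$ be the first position from $v$ on that has output $S$, or $\infty$ if there is none. Define
$$g_{w,S}(v)=\min\{\rho_w(\mathrm{next}_S(v)),\ \rho_w(v)+1\}.$$

The functions $\rho_w$ and $g_{w,S}$, whose arguments $I,\omega$ we suppress, are nondecreasing in $v$. They depend on $w$ only through its levels, so there are finitely many of them. By Lemma 19, we may apply Lemma 8 to all $\bar\rho_w$ and $\bar g_{w,S}$. Put $V_w(P)=E_P[\bar\rho_w]$. This function is nonnegative and monotone in $P$.

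**Claim 23.** *For every $w$, we have $V_w(\top)\ge\frac3{40}\cdot2^k$.*

*Proof of Claim 23.* For fixed $I,\omega,v$, at most $M$ sets $S$ of one level satisfy $g_{w,S}(v)=\rho_w(v)$. Otherwise, take $M+1$ such sets and let $v'$ be the largest of their values $\mathrm{next}_S(v)$. Then $[v,v')$ is rich, so $\rho_w(v')>\rho_w(v)$, a contradiction.

Let $D\ni\emptyset$ consist of all levels below $L_j$ and a part of $L_j$. Suppose that $R=L_j\setminus D$ has at least $2M$ members. Then the average of $g_{w,S}$ over $S\in R$ is at least $\rho_w+1/2$ everywhere. So some $S\in R$ satisfies
$$E_{(D,D)}[\bar g_{w,S}]\ge V_w(D,D)+1/2 .$$
Put $D'=D\cup\{S\}$. The only correct output for $(D,D')$ is $S$, and $o(v^*)=S$ implies $g_{w,S}(v^*)=\rho_w(v^*)$. Hence
$$E_{(D,D')}[\bar g_{w,S}]\le V_w(D,D')+1/5 .$$
Lemma 8 now gives $V_w(D',D')\ge V_w(D,D')\ge V_w(D,D)+3/10$.

Start from $D=L_0=\{\emptyset\}$ and go through the levels in order. In each level, take such steps while at least $2M$ sets remain, and then add the rest. This ends at $\top$ after at least $\sum_j\max\{0,|L_j|-2M\}$ steps that gain $3/10$ each.

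For a uniform $S\subseteq[k]$, the variance of $w(S)$ is at most $k$. By Chebyshev's inequality, three quarters of all sets lie in at most $4\sqrt k+2$ levels. For large $k$, the number of steps is therefore at least $\frac34\cdot2^k-2M(4\sqrt k+2)\ge2^k/4$. ◁

**Claim 24.** *Every output list satisfies $\mathbb E_w\,\rho_w(2^q)\le520\cdot2^{q-k}+26$.*

*Proof of Claim 24.* Cut the list into $\lceil2^q/M\rceil$ blocks of at most $M$ consecutive positions. Let $B_i$ be the family of sets that occur in block $i$.

Rich intervals have length at least $M$, so a block meets at most two intervals of a disjoint collection. Moreover, the values $c_w(B_i)$ of the blocks that meet one rich interval add up to at least $M$. Hence $M\rho_w(2^q)\le2\sum_ic_w(B_i)$. By Lemma 21,
$$\mathbb E_w\,\rho_w(2^q)\le\frac{26}{\sqrt k}\Big(\frac{2^q}{M}+1\Big)\le520\cdot2^{q-k}+26 .\qquad◁$$

Averaging over $w$ is a finite convex combination of scores, so it commutes with $E_\top$. The two claims yield $\frac3{40}\cdot2^k\le520\cdot2^{q-k}+26$, that is, $q\ge2k-O(1)$. ∎

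Our results also cover the *group-MUS* problem. It asks, given $k$ CNF-formulas, for a minimal subset with an unsatisfiable conjunction, or for $\bot$ if there is none.

**Corollary 25.** *Assume $\mathbf{coNP}\not\subseteq\mathbf{NP}/\mathrm{poly}$. The optimal numbers of calls of fpt-algorithms for group-MUS with parameter $k$ are those in the row "not Schaefer, $\varepsilon$-valid" of Table 1.*

*Proof.* Let $D$ be the family of satisfiable subsets, put $C=2^{[k]}$, and use models in place of countermodels. In Lemma 4, take $\theta_S=\varphi_S$, and let $\delta_i$ be a CNF encoding of $\chi\wedge y_i$ with private auxiliary variables. The remaining proofs for the $\varepsilon$-valid case apply unchanged. ∎

## 5 Conclusion and Outlook

We classified the function version of ARG, parameterized by the number of formulas, by the number of SAT calls it requires. Unless $\mathbf{coNP}\subseteq\mathbf{NP}/\mathrm{poly}$, each bound is exact or tight up to an additive constant. Under this assumption, the gap between deciding and computing that was suspected in [18] is real. For $\varepsilon$-valid non-Schaefer languages, it is one call against $k$ calls, and it narrows only when both models and randomness are available.

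Two additive constants remain undetermined, those in Theorem 10 (3.) and Theorem 18 (3.). Our lower bounds count calls as a function of $k$ alone, and do not address bounds that grow with the input length. Finally, the algorithm of Lemma 12 is adaptive. It would be interesting to know how its number of calls trades off against the number of rounds in which they are made.
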